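# Vectors as Scalars: Dimension-Free Certified Regression by Directional Median Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Median smoothing confines a scalar prediction under attack to an interval between two percentiles. For a model with $k$ outputs, smoothing each coordinate loses a factor $\sqrt k$ in Euclidean distance, and later certificates based on enclosing balls or boxes suffer the same loss. We show that this loss can be removed. We construct a multivariate median whose movement under attack is bounded by the width of the widest one-dimensional percentile interval, times a factor independent of the input and output dimensions. The guarantee holds for every base function and for all attack radii at once, with no moment assumption. The factor is below 10 when the radius is at least 0.431 times the noise level. The same median has a distance-to-target certificate with constant arbitrarily close to $\sqrt2$, which is optimal.

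## 1 Introduction

Most regression networks return a vector, such as a list of box coordinates, a trajectory or a depth map. Chiang et al. [1] certify such networks by adding Gaussian noise to the input and taking the median of each output coordinate. Their main result bounds each attacked median between two percentiles measured at the clean input. It needs no assumption on the network and is unaffected by extreme outputs.

When the error of interest is the Euclidean distance between output vectors, these bounds accumulate: $k$ intervals of width $W$ give a box of diameter $\sqrt k\,W$. A better analysis cannot help, because the coordinatewise median can really move that far, up to a constant (Section 6).

In this paper, we prove a vector form of the percentile certificate with no such accumulation. It uses exactly the percentile levels of [1], and for $k=1$ the predictor is ordinary median smoothing. The main new ingredient is a structure theorem. If a distribution has a narrow central percentile interval in every direction, then its directional medians depend, up to a small error, on only a bounded number of linear forms. We combine this with a rule for choosing a point that is stable near every such low-dimensional function.

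## 2 Background

**Certified defenses for regression.** The percentile bound of [1] builds on Gaussian smoothing of classifiers [2, 3]. The closest work on vector outputs is center smoothing [4]. If a ball of radius $r$ about the clean prediction has probability above $\Phi(\epsilon/\sigma)$, it certifies a movement of at most $2r$. RS-Reg [5], $\alpha$-smoothing [6] and clustered smoothing [7] likewise start from the probability of an output region. A region holding most of an isotropic distribution typically has diameter of order $\sqrt k$, even though each projection has constant spread. Zhang and Frank [8] certify scalar mean smoothing through variances and gradients. Their bound can be applied in every direction without dimension loss, but rare large outputs make it arbitrarily weak. Our certificates avoid both problems.

**Multivariate medians and convex geometry.** Fitting a point to directional medians is a standard idea in robust mean estimation [9]. Averaging them over directions gives the projection median [10], a relative of the Steiner point used below. The constant $\sqrt2$ is the Euclidean expansion constant in the sense of Grünbaum [11], and Lemma 4 adapts Kalton's argument for quasi-linear maps [12]. The rescaling in Appendix A is a truncated version of those of Tyler [14] and Forster [15]. Appendix E uses the principle that directional tail bounds yield a large subset with bounded covariance [16, 17], together with the common-neighbor weighting of [18]. We prove the versions of these tools that we need.

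## 3 Directional Certificates

Throughout, $f:\mathbb R^d\to\mathbb R^k$ is measurable, $G\sim N(0,\sigma^2I)$, $\Phi$ is the standard Gaussian CDF, and $|\cdot|$ is the Euclidean norm. The letter $C$ denotes universal constants, and $C_\lambda$ denotes constants depending only on $\lambda$.

**Percentile intervals.** For a random vector $Y\in\mathbb R^k$ and a level $p\in(\frac12,1)$, put
$$b(u)=\inf\{t:\mathbb P[\langle u,Y\rangle\le t]\ge p\},\qquad a(u)=-b(-u).$$
Define the *width* and the *radius about* $c\in\mathbb R^k$ by
$$W=\sup_{|u|=1}\big(b(u)-a(u)\big),\qquad R(c)=\sup_{|u|=1}\big(b(u)-\langle u,c\rangle\big).$$
If the closed ball of radius $r$ about $c$ has probability at least $p$, then $R(c)\le r$. Also $W\le2R(c)$, so both quantities are finite.

For $Y=f(x+G)$ and $p=\Phi(\epsilon/\sigma)$, we write $W_\epsilon(x)$ and $R_\epsilon(x,c)$. In this case $[a(u),b(u)]$ is exactly the interval that [1] certifies for the median of the scalar function $\langle u,f\rangle$.

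**Representation.** A *profile* is a function $m:\mathbb R^k\to\mathbb R$ with $m(tu)=tm(u)$ for all real $t$ and with $\|m\|:=\sup_{|u|=1}|m(u)|<\infty$. A point $c$ gives the linear profile $\ell_c=\langle\cdot,c\rangle$. The *median profile* $m_x$ sends $u$ to the midpoint of the set of medians of $\langle u,f(x+G)\rangle$.

A profile is *admissible* for $(Y,p)$ if $a\le m\le b$. An admissible profile satisfies $\|m-\ell_c\|\le R(c)$. In this language, the median certificate of Chiang et al. reads as follows.

**Lemma 1** ([1]). *If $|\delta|<\epsilon$, then $m_{x+\delta}$ is admissible for $(f(x+G),\Phi(\epsilon/\sigma))$.*

Indeed, by [2, 3], every Borel set $E$ satisfies
$$\mathbb P[f(x+\delta+G)\in E]\ge\Phi\big(\Phi^{-1}(\mathbb P[f(x+G)\in E])-|\delta|/\sigma\big).\tag{1}$$
So each halfspace $\{y:\langle u,y\rangle\le b(u)\}$ keeps probability above $\frac12$.

## 4 Median Smoothing for Vector Regression

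Median profiles are usually nonlinear, so no point realizes all directional medians. We choose a point by a map $M$ from profiles to $\mathbb R^k$, and define the *directional median smoothing* of $f$ as
$$h(x)=M(m_x).$$

**Theorem 1.** *For every $k$ and $\lambda>\sqrt2$ there is a map $M$, equivariant under isometries, such that the following hold for all $d,f,x$, all $\sigma,\epsilon>0$ and all $|\delta|,|\delta'|<\epsilon$.*

1. *The movement under attack satisfies*
$$|h(x+\delta)-h(x+\delta')|\le C_\lambda\max\{1,\sigma/\epsilon\}^{7}\,W_\epsilon(x).$$
2. *If $\Phi(\epsilon/\sigma)>\frac23$, the factor in front of $W_\epsilon(x)$ can be taken to be $2\lambda(2+\sqrt2)$. This is below $10$ for $\lambda\le1.46$.*
3. *For every target $c\in\mathbb R^k$,*
$$|h(x+\delta)-c|\le\lambda R_\epsilon(x,c).$$

*For $k=1$, $h$ is ordinary median smoothing.*

Part 2 applies when $\epsilon\ge0.431\sigma$, which includes the main setting $\epsilon=1.44\sigma$ of [1]. Part 3 with $c=h(x)$ has the form of the center smoothing bound. The constant drops from $2$ to $\lambda$, and the enclosing radius is replaced by $R_\epsilon(x,c)$, which is never larger and can be smaller by a factor of order $\sqrt k$.

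**Low-rank structure.** Part 1 would be immediate if $M$ were Lipschitz with a dimension-free constant and $M(\ell_c)=c$. No such map exists. By [13] it would give a linear projection of the same norm, whereas Euclidean space has projection constant of order $\sqrt k$. We must therefore use the fact that the intervals come from a single distribution.

Say that a subspace $V$ *carries* a profile $g$ if $g=g\circ P_V$, where $P_V$ is the orthogonal projection. Let $\mathcal P_N$ be the set of profiles $g+\ell_c$ with $g$ carried by a subspace of dimension at most $N$.

**Lemma 2.** *Let $Y$ be any random vector, $p=\frac12+\gamma\in(\frac12,1)$, and $\omega>W$. There is $g\in\mathcal P_{\lceil40/\gamma\rceil}$ such that every admissible profile $m$ satisfies $\|m-g\|\le C\gamma^{-9/2}\omega$.*

**Lemma 3.** *For $\lambda>\sqrt2$ there is an isometry-equivariant map $M$ such that, for every profile $m$,*
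$$|M(m)-c|\le\lambda\|m-\ell_c\|\qquad(c\in\mathbb R^k),$$
$$|M(m)-M(g)|\le C_\lambda N^{5/2}\|m-g\|\qquad(N\ge2,\ g\in\mathcal P_N).$$

Above level $\frac23$, the approximating profile can be taken linear.

**Lemma 4.** *If $p>\frac23$, some point $c$ has $R(c)\le(2+\sqrt2)W$.*

The threshold is exact. If $Y$ is uniform on the vertices of a triangle and $p\le\frac23$, then $a=b$ is nonlinear, so $W=0$ while $R(c)>0$ for every $c$. The three lemmas are proved in Appendices A–C.

*Proof of Theorem 1.* Take $M$ from Lemma 3, and let $m,m'$ be admissible for some $(Y,\frac12+\gamma)$. Then
$$|M(m)-c|\le\lambda R(c).\tag{2}$$
Compare both $M(m)$ and $M(m')$ with $M(g)$, where $g$ comes from Lemma 2, and let $\omega\downarrow W$. This gives
$$|M(m)-M(m')|\le C_\lambda\gamma^{-7}W.\tag{3}$$
If $p>\frac23$, then (2) and Lemma 4 give
$$|M(m)-M(m')|\le2\lambda(2+\sqrt2)W.\tag{4}$$
Now apply Lemma 1, noting that $\gamma=\Phi(\epsilon/\sigma)-\frac12\ge\frac13\min\{1,\epsilon/\sigma\}$. For $k=1$ every profile is linear, and $M(\ell_c)=c$. ∎

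**Optimality.** No defense, whether or not it is based on smoothing, satisfies part 3 at all radii and dimensions with a constant below $\sqrt2$ (Appendix D).

**Proposition 1.** *For every $\lambda<\sqrt2$ there are $k,f,x$ and $\epsilon>0$ such that no point $y$ satisfies $|y-c|\le\lambda R_\epsilon(x,c)$ for all $c$.*

**Small perturbations.** The bound in part 1 need not shrink with $\epsilon$. A second, explicit smoothing has a bound proportional to the perturbation. It uses a higher percentile level, which is still independent of the dimensions (Appendix E).

**Theorem 2.** *For every $f$ and $\sigma$, the smoothing $\tilde h$ defined in (9) satisfies, for all $x,c$, all $\epsilon>0$ and all $|\delta|,|\delta'|\le\epsilon$,*
$$|\tilde h(x+\delta)-\tilde h(x+\delta')|\le C\,\frac{|\delta-\delta'|}{\sigma}\,W_{\epsilon+3\sigma}(x),\qquad|\tilde h(x+\delta)-c|\le CR_{\epsilon+3\sigma}(x,c).$$

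## 5 Implementing Directional Certificates

**Monte Carlo sampling.** Let $\hat h(x)$ be $M$ applied to the median profile of $n$ independent samples of $f(x+G)$. By the Vapnik–Chervonenkis inequality [20], with probability at least $1-\alpha$ the empirical and true probabilities of all halfspaces differ by at most
$$\Delta=C\sqrt{(k+\log(1/\alpha))/n}.$$

**Corollary 1.** *Suppose $\Delta<\frac12$ and $\hat p:=\Phi(\Phi^{-1}(\frac12+\Delta)+\epsilon/\sigma)+\Delta<1$. Compute $W$ and $R$ from the sample at $x$ at level $\hat p$. Let $|\delta|<\epsilon$ be chosen before a fresh sample is drawn at $x+\delta$. With probability at least $1-2\alpha$, the points $\hat h(x+\delta)$ and $\hat h(x)$ satisfy (2) and (3), and also (4) if $\hat p>\frac23$.*

*Proof.* Suppose both samples obey the deviation bound. A halfspace with empirical mass at least $\hat p$ at $x$ has true mass at least $\hat p-\Delta$. By (1) it has mass above $\frac12+\Delta$ at $x+\delta$, and hence mass above $\frac12$ in the fresh sample. So both empirical median profiles are admissible for the first sample at level $\hat p$. ∎

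**Cost.** At fixed $\Delta$ and $\alpha$, this takes $O(k)$ evaluations of $f$, independently of $d$. We do not claim a polynomial-time algorithm for $M$ or for the suprema over directions.

## 6 Examples

**Linear models.** For $f(x)=Ax$ we have $W_\epsilon(x)=2\epsilon\|A\|_{\rm op}$. Every translation-equivariant smoothing equals $Ax$ plus a constant, so it maps the attack ball to a set of diameter exactly $W_\epsilon(x)$. Part 2 is therefore tight up to its constant. The coordinatewise certificate of [1] has diameter $2\epsilon\|A\|_F$, which is $\sqrt k$ times larger when $A=I$.

**Rare failures.** Take $\sigma=\epsilon=1$, $x=0$, and
$$f(z_0,z)=z+L\,\mathbf 1_{\{z_0>2\}}\,(1,\dots,1),\qquad z\in\mathbb R^k.$$
For unit $u$ we have $\mathbb P[\langle u,f(G)\rangle\le2]\ge\Phi(2)^2>\Phi(1)$, so $R_\epsilon(0,0)\le2$. Theorem 1 with $\lambda=1.46$ certifies a ball of radius below $3$ for all $k$ and $L$. The earlier approaches behave as follows.

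- As $L\to\infty$, the attack $\delta=(\frac12,0)$ moves each coordinate median from $\Phi^{-1}\big(\frac1{2\Phi(2)}\big)$ to $\Phi^{-1}\big(\frac1{2\Phi(1.5)}\big)$. The predictor of [1] thus moves by $\Omega(\sqrt k)$.
- The same attack moves the mean by $\Omega(L\sqrt k)$, so no certificate for mean smoothing can be smaller.
- The output law is a mixture of two translated standard Gaussians. Any set holding half its mass, including the ball used by center smoothing, has diameter $\Omega(\sqrt k)$.

## 7 Conclusion and Future Work

The percentile certificate extends from scalars to Euclidean vectors with no dependence on dimension and no change in percentile levels. We do not know whether the factor in part 1 must grow as $\epsilon/\sigma\to0$, and we have not optimized its exponent. Efficient algorithms and an empirical evaluation also remain open.

## Broader Impact

These results concern models with many outputs whose joint error matters. With few outputs, or when each coordinate has its own tolerance, coordinatewise smoothing may remain preferable because of its smaller constants.

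## A Proof of Lemma 2 – Directional Medians Have Low Rank

As the direction moves along a segment, the median can travel far only if many points travel with it at nearly the same speed. We find a small subspace $V$ such that this cannot happen along a randomly perturbed direction orthogonal to $V$. Rescale so that $\omega=1$.

**Step 1: a finite model.** By the Glivenko–Cantelli theorem for halfspaces, there are points $y_1,\dots,y_n$, with $n\ge4/\gamma$, such that every halfspace $\{\langle u,y\rangle\le b(u)\}$ contains at least $(1+\gamma)n/2$ of them.

Sort the values $\langle u,y_i\rangle$, breaking ties by index, and discard $\lceil(1-\gamma)n/2\rceil$ from each end. The remaining index set $B(u)$ has size $\beta n$ with $\beta\ge\gamma/2$, and its values lie in $[a(u),b(u)]$. Let $T(u)$ be their mean. Then $T$ is a continuous, piecewise linear, admissible profile, and
$$|\langle u,y_i-y_j\rangle|\le|u|\qquad\text{for }i,j\in B(u).\tag{5}$$
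Every admissible $m$ satisfies $\|m-T\|\le1$, so it suffices to approximate $T$.

**Step 2: the subspace.** Put $N=20/\beta$, $\chi(t)=\min\{1,(2t-1)_+\}$, and $\psi(t)=\chi(t)/t$ with $\psi(0)=0$. The function $\psi$ is continuous on $[0,\infty)$, and $0\le\psi\le\min\{1,2\chi\}$. For $\Gamma\succeq0$ let
$$\Sigma_\Gamma=\frac1n\sum_i\frac{y_iy_i^\top}{1+y_i^\top\Gamma y_i}.$$
The map $\Gamma\mapsto\psi(\Sigma_\Gamma)/N$ is a continuous self-map of $\{0\preceq\Gamma\preceq I/N\}$. By Brouwer's theorem it has a fixed point $\Gamma$.

Write $\Sigma=\Sigma_\Gamma$, $z_i=\Gamma^{1/2}y_i$ and $s_i=\sqrt{1+|z_i|^2}$. Since $\Gamma$ commutes with $\Sigma$,
$$\frac1n\sum_i\frac{z_iz_i^\top}{s_i^2}=\frac{\chi(\Sigma)}N\preceq\frac IN.\tag{6}$$
The left side has trace below $1$. Hence $\operatorname{tr}\Gamma\le2$, and the span $V$ of the eigenvectors of $\Sigma$ with eigenvalue at least $1$ has dimension below $N\le40/\gamma$. Moreover,
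$$\frac1n\sum_i\frac{\langle v,y_i\rangle^2}{s_i^2}\le1\qquad\text{for }v\perp V,\ |v|\le1.\tag{7}$$

Call $j$ a *neighbor* of $i$ if $|z_i-z_j|\le s_i/4$. Suppose $s_i\ge2$, so that $|z_i|\ge\frac{\sqrt3}2s_i$, and let $e=z_i/|z_i|$. Each neighbor $j$ has $\langle e,z_j\rangle\ge0.6s_i$ and $s_j\le1.25s_i$, so $\langle e,z_j\rangle^2/s_j^2\ge\frac15$. By (6), an index with $s_i\ge2$ has at most $5n/N=\beta n/4$ neighbors.

**Step 3: diffuse directions.** Put $L=8/\sqrt\beta$ and $\theta=\beta^2/(4096L)$. For $q\in\mathbb R^k$ write $S_i=\langle q,y_i\rangle$. Call $q$ *diffuse* if, for every real $S$ with $|S|\ge4L$, fewer than $\beta n/2$ indices satisfy $|S_i-S|\le\theta|S|$.

*Claim.* Let $v\perp V$, $|v|\le1$ and $\xi\sim N(0,\Gamma)$. Then $q=v+\xi$ is diffuse with probability at least $\frac34$.

Call $i$ *large* if $|S_i|>Ls_i$. Since $\mathbb ES_i^2=\langle v,y_i\rangle^2+|z_i|^2$, inequality (7) bounds the expected number of large indices by $2n/L^2=\beta n/32$.

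Call an ordered pair $(i,j)$ a *collision* if $j$ is not a neighbor of $i$ and $|S_i-S_j|\le4\theta Ls_i$. For a non-neighbor, $S_i-S_j$ is Gaussian with standard deviation above $s_i/4$. So each pair is a collision with probability at most $32\theta L/\sqrt{2\pi}\le\beta^2/256$.

By Markov's inequality, with probability at least $\frac34$ there are at most $\beta n/4$ large indices and at most $\beta^2n^2/32$ collisions. Assume this, and suppose that $q$ is not diffuse, as witnessed by $S$ and a set $J$ of at least $\beta n/2$ indices.

At least $\beta n/4$ indices $i\in J$ are not large. Each satisfies
$$4L\le|S|\le2|S_i|\le2Ls_i,$$
so $s_i\ge2$. Each therefore has at least $\beta n/4$ non-neighbors $j\in J$, and for these $|S_i-S_j|\le2\theta|S|\le4\theta Ls_i$. This gives at least $\beta^2n^2/16$ collisions, a contradiction. The claim follows.

**Step 4: moving in a diffuse direction.** Let $q$ be diffuse and $|u|,|u+q|\le4$. For $t\in[0,1]$ put $B_t=B(u+tq)$ and
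$$\bar S_t=\frac1{\beta n}\sum_{i\in B_t}S_i,\qquad D_t=\frac1{(\beta n)^2}\sum_{i,j\in B_t}|S_i-S_j|.$$
Except at finitely many $t$, we have $\frac d{dt}T(u+tq)=\bar S_t$. By (5), the set of times at which both $i$ and $j$ lie in $B_t$ has measure at most $8/|S_i-S_j|$. Hence $\int_0^1D_t\,dt\le8/\beta^2$.

The mean of $|S_i-\bar S_t|$ over $B_t$ is at most $D_t$, so at least $\beta n/2$ indices have $|S_i-\bar S_t|\le2D_t$. As $q$ is diffuse, either $|\bar S_t|<4L$ or $\theta|\bar S_t|<2D_t$. Integrating gives
$$|T(u+q)-T(u)|\le4L+\frac{16}{\theta\beta^2}\le C\beta^{-9/2}.$$

**Step 5: a two-segment path.** Let $|u|=1$ and $v=u-P_Vu$. Since $\mathbb P[|\xi|>3]\le\frac29$, the claim provides a vector $\xi$ with $|\xi|\le3$ for which both $\xi$ and $v+\xi$ are diffuse. Apply Step 4 to the segments from $u$ to $u+\xi$ and from $P_Vu$ to $u+\xi$. We obtain $|T(u)-T(P_Vu)|\le C\gamma^{-9/2}$. Take $g=T\circ P_V$. ∎

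## B Proof of Lemma 3 – Choosing a Stable Point

We assign each profile a convex set of candidate points and shrink it in stages. A set-valued map is called $H$-Lipschitz if it is so in Hausdorff distance. The following convexity argument controls each stage.

**Lemma 5.** *Let $K$ be an $H$-Lipschitz map from profiles to nonempty closed convex sets. Let $\mathcal Q$ be a nonempty set of profiles, $s:\mathcal Q\to\mathbb R^k$, and $A>A'>0$. Suppose that each $K(m)$ contains a point $y$ with $|y-s(g)|\le A'\|m-g\|$ for all $g\in\mathcal Q$. Then*
$$K'(m)=\{z\in K(m):|z-s(g)|\le A\|m-g\|\text{ for all }g\in\mathcal Q\}$$
*is nonempty, compact and convex, and $K'$ is Lipschitz with constant $H+\frac{A+A'}{A-A'}(H+A)$.*

*Proof.* Only the last statement needs proof. Let $t=\|m-m'\|>0$ and $z'\in K'(m')$. Choose $z\in K(m)$ with $|z-z'|\le Ht$. Put $r_g=\|m-g\|$, $e=\inf_gr_g$ and $\nu=(H+A)t$. Then $|z-s(g)|\le Ar_g+\nu$ for all $g$, and so $|z-y|\le(A+A')e+\nu$.

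Let $\theta=\nu/(\nu+(A-A')e)$ and $z''=(1-\theta)z+\theta y\in K(m)$. Then
$$|z''-s(g)|\le Ar_g+(1-\theta)\nu-\theta(A-A')r_g\le Ar_g,$$
so $z''\in K'(m)$. Finally, $|z''-z|=\theta|z-y|\le\frac{A+A'}{A-A'}\nu$. ∎

**The first stage.** Put $r_c=\|m-\ell_c\|$, so that $|c-c'|\le r_c+r_{c'}$. We show that the closed balls of radius $\sqrt2r_c$ about the points $c$ have a common point. By compactness it suffices to treat finitely many centers $c_i$, with $r_i=r_{c_i}$.

A minimizer $y$ of $\max_i(|y-c_i|^2-2r_i^2)$ is a convex combination $\sum w_ic_i$ of centers attaining the maximum. The minimum value therefore equals
$$\tfrac12\sum_{i,j}w_iw_j|c_i-c_j|^2-2\sum_iw_ir_i^2,$$
which is at most $0$ because $|c_i-c_j|^2\le2r_i^2+2r_j^2$.

Apply Lemma 5 with $K\equiv\mathbb R^k$, $\mathcal Q$ the linear profiles, $s(\ell_c)=c$, $A'=\sqrt2$ and $A=\lambda$. It shows that
$$K_0(m)=\{z:|z-c|\le\lambda\|m-\ell_c\|\text{ for all }c\}$$
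is Lipschitz with constant $H_0=\lambda\frac{\lambda+\sqrt2}{\lambda-\sqrt2}$. It is also equivariant, where an isometry $y\mapsto Oy+c$ acts on profiles by $m\mapsto m\circ O^\top+\ell_c$.

**Selecting a point for low-rank profiles.** Let $N_j=2^{2^{j-1}}$ for $j\ge1$, and suppose $K_{j-1}$ is equivariant and $H_{j-1}$-Lipschitz. Put $D=\min\{k,2N_j+2\}$. For $g\in\mathcal P_{N_j}$, choose a $D$-dimensional subspace $S$ carrying $g$. With $\xi$ standard Gaussian on $S$, define
$$s_j(g)=\mathbb E\Big[\xi\max_{z\in K_{j-1}(g)}\langle\xi,z\rangle\Big].$$
This is the Steiner point of $P_SK_{j-1}(g)$. We need three properties.

*It lies in $K_{j-1}(g)$.* By Gaussian integration by parts, it is the expected gradient of the support function of $P_SK_{j-1}(g)$, so it lies in that set. Reflection in $S$ fixes $g$ and hence preserves $K_{j-1}(g)$. Convexity then gives $P_SK_{j-1}(g)\subseteq K_{j-1}(g)$.

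*It does not depend on $S$.* If $S'$ is another choice, then $g$ is invariant under shifts of its argument by $S^\perp+S'^\perp$, so $U=S\cap S'$ carries $g$. Every orthogonal map fixing $U$ pointwise thus preserves $K_{j-1}(g)$. Reflection in $U$ also preserves $S$, so the point computed with $S$ lies in $U$. Some orthogonal map fixes $U$ pointwise and sends $S$ to $S'$. It sends one computed point to the other, so they coincide. It follows that $s_j$ is equivariant; for a translation by $c$, choose $S$ containing $c$.

*It is Lipschitz with constant $L=2\sqrt{N_j}H_{j-1}$.* Any two profiles $g,g'\in\mathcal P_{N_j}$ are carried by a common $S$ of dimension $D$. The two support functions differ at $\xi$ by at most $|\xi|H_{j-1}\|g-g'\|$. For unit $v$, Cauchy–Schwarz gives $\mathbb E[|\langle v,\xi\rangle||\xi|]\le\sqrt D\le2\sqrt{N_j}$.

**The next stage.** Given any profile $m$, let $e=\operatorname{dist}(m,\mathcal P_{N_j})$. If $e>0$, choose $g^*\in\mathcal P_{N_j}$ within $2e$ of $m$, and then $y\in K_{j-1}(m)$ within $2H_{j-1}e$ of $s_j(g^*)$. For every $g\in\mathcal P_{N_j}$,
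$$|y-s_j(g)|\le2H_{j-1}e+L(2e+\|m-g\|)\le5L\|m-g\|.$$
If $e=0$, take $g_n\in\mathcal P_{N_j}$ converging to $m$. Then $y=\lim s_j(g_n)$ lies in $K_{j-1}(m)$ and satisfies the same bound.

Apply Lemma 5 to $K_{j-1}$ with $\mathcal Q=\mathcal P_{N_j}$, $s=s_j$, $A'=5L$ and $A=10L$. We obtain an equivariant map $K_j\subseteq K_{j-1}$ that is Lipschitz with constant $H_j:=34L=68\sqrt{N_j}H_{j-1}$. By its definition, $K_j(g)=\{s_j(g)\}$ for $g\in\mathcal P_{N_j}$.

**The limit.** Once $N_j\ge k$, every $K_j(m)$ is a single point. Call it $M(m)$. The first inequality of Lemma 3 holds because $M(m)\in K_0(m)$. For $g\in\mathcal P_{N_j}$ we have $M(g)=s_j(g)$, so
$$|M(m)-M(g)|\le H_j\|m-g\|,\qquad H_j=68^jH_0\prod_{i\le j}\sqrt{N_i}\le68^jN_jH_0.$$
Given $N\ge2$, take the first $j$ with $N_j\ge N$. Then $N_j\le N^2$ and $68^j\le(4\log_2N)^7\le C\sqrt N$. ∎

## C Proof of Lemma 4 – A Center Above Level 2/3

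Any three events of probability above $\frac23$ intersect. Applying this to $\langle u,Y\rangle\ge a(u)$, $\langle v,Y\rangle\ge a(v)$ and $\langle u+v,Y\rangle\le b(u+v)$ gives
$$a(u)+a(v)\le b(u+v)\le a(u+v)+W|u+v|.$$

Let $U$ be a finitely supported random unit vector with mean zero, and let $U_j$ be the average of $2^j$ independent copies. Then $\mathbb E|U_j|\le2^{-j/2}$. Splitting $U_j$ into two halves and using the positive homogeneity of $a$, we get
$$\mathbb Ea(U_{j-1})\le\mathbb Ea(U_j)+2^{-j/2}W.$$
Since $a$ is bounded on the sphere, $\mathbb Ea(U_j)\to0$. Summing over $j\ge1$ gives $\mathbb Ea(U)\le(1+\sqrt2)W$, and hence $\mathbb Eb(U)\le(2+\sqrt2)W$.

By Farkas' lemma, every finite subsystem of
$$\langle u,c\rangle\ge b(u)-(2+\sqrt2)W,\qquad|u|=1,$$
has a solution $c$. The constraints for $u=\pm e_i$ define a compact set, so the whole system has a solution. ∎

## D Proof of Proposition 1 – Optimality of $\sqrt2$

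Let $k\ge3$ and $m(u)=\frac12(\max_iu_i+\min_iu_i)$. For unit $u$ we have $|m(u)|\le1$ and $|m(u)-u_i|\le1/\sqrt2$ for every $i$. Fix $\eta\in(0,1)$. We construct a law with $b\le m+\eta$ on the sphere at some level above $\frac12$.

Choose $\kappa>0$ with $\Phi(t+\eta)\ge\Phi(t)+3\kappa$ for $|t|\le1$. Choose an odd polynomial $P$ within $\kappa$ of the odd function $\Phi(m(u))-\frac12$ on the sphere.

Let $d\theta$ be the uniform probability measure on the sphere. The hemispherical transform $\rho\mapsto\int_{\langle u,\theta\rangle>0}\rho(\theta)\,d\theta$ multiplies each spherical harmonic of odd degree by a nonzero constant [19, §3.4]. Hence $P$ is the transform of an odd polynomial $\rho$.

Take $A\ge\max|\rho|$. Let $\nu$ be the sum of $N(0,I)$ and the image of $(A+\rho)\,d\theta$ under $\theta\mapsto L\theta$. Its total mass is $1+A$. For large $L$, uniformly in unit $u$,
$$\nu\{y:\langle u,y\rangle\le m(u)+\eta\}\ge\Phi(m(u)+\eta)+\frac A2-P(u)-\kappa\ge\frac{1+A}2+\kappa.$$

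Every Borel law on $\mathbb R^k$ is a measurable image of a Gaussian. So we may choose $f$ such that $f(x+G)$ has law $\nu/(1+A)$. Choose $\epsilon$ with $\Phi(\epsilon/\sigma)=\frac12+\frac\kappa{1+A}$. Then $R_\epsilon(x,e_i)\le1/\sqrt2+\eta$ for all $i$.

Every point $y$ satisfies $\max_i|y-e_i|^2\ge\frac1k\sum_i|y-e_i|^2\ge1-\frac1k$. A valid constant must therefore be at least $\sqrt{1-1/k}\,/(1/\sqrt2+\eta)$, which tends to $\sqrt2$ as $k\to\infty$ and $\eta\to0$. ∎

## E Proof of Theorem 2 – A Lipschitz Smoothing

In this appendix $\|\cdot\|$ is the $L_2$ norm. Let $\psi_x$ be the square root of the density of $N(x,\sigma^2I)$, and let $\Psi_x=\psi_x\otimes\psi_x$. For $t=|x-x'|/\sigma$ we have $\langle\psi_x,\psi_{x'}\rangle=e^{-t^2/8}$. Hence $\|\psi_x-\psi_{x'}\|\le t/2$ and $\|\Psi_x-\Psi_{x'}\|\le t/\sqrt2$.

**A weighted mean at one scale.** For $\tau>0$ define
$$\mathcal C_\tau=\Big\{\phi\in L_2(\mathbb R^{2d}):\iint\langle u,f(z)-f(z')\rangle^2\phi(z,z')^2\,dz\,dz'\le\tau^2\text{ for all }|u|=1\Big\}.$$
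This set is convex, and it is closed by Fatou's lemma. Let $\phi$ be its nearest point to $\Psi_x$, and put $d_\tau(x)=\|\phi-\Psi_x\|$. Clipping $\phi$ to $[0,\Psi_x]$ preserves membership and does not increase the distance. So $\phi=w\Psi_x$ with $0\le w\le1$.

With $Z\sim N(x,\sigma^2I)$, put
$$\alpha(z)=(2\,\mathbb Ew(z,Z)-1)_+,\qquad\eta=\alpha\psi_x=(2\phi\psi_x-\psi_x)_+,$$
where $\phi$ acts on $\psi_x$ as an integral operator. Then $\|\eta-\psi_x\|\le2d_\tau(x)$.

Assume $d_\tau(x)\le0.2$. Then $\|\eta\|\ge0.6$, and $\rho=\eta/\|\eta\|$ makes an angle of at most $\arcsin0.4$ with $\psi_x$. We define $c_\tau(x)=\int f\rho^2$, which exists by the following variance bound.

Fix a unit vector $u$. Let $X=\langle u,f\rangle$ and $F(z)=\mathbb E[w(z,Z)|X(z)-X(Z)|]$, so that $\mathbb EF(Z)^2\le\tau^2$. If $\alpha(z),\alpha(z')>0$, then
$$\mathbb E\min\{w(z,Z),w(z',Z)\}\ge\tfrac12(\alpha(z)+\alpha(z'))\ge\alpha(z)\alpha(z').$$
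The triangle inequality gives $\alpha(z)\alpha(z')|X(z)-X(z')|\le F(z)+F(z')$. Squaring and integrating against $\Psi_x^2$ shows that the variance of $X$ under $\rho^2$ is at most $2\tau^2/0.6^4\le(4\tau)^2$.

**Comparing weighted means.** Suppose $X$ has variance at most $s^2$ under two densities $\rho^2$ and $\rho'^2$, with $H=\|\rho-\rho'\|\le0.8$. Let $\Delta$ be the distance between the two means, and center $X$ at their midpoint. By Cauchy–Schwarz,
$$\Delta=\Big|\int X(\rho+\rho')(\rho-\rho')\Big|\le H(2s+\Delta),$$
so $\Delta\le10Hs$.

At the same input and two scales, the angle bound gives $H\le0.8$. At two inputs and the same scale, projection onto $\mathcal C_\tau$ is 1-Lipschitz, so
$$\|\eta-\eta'\|\le2(t/\sqrt2+t/2)+t/2\le3t,\qquad H\le3t/0.6=5t.$$
Whenever the means involved are defined and $t\le0.05$, we conclude that
$$|c_\tau(x)-c_{2\tau}(x)|\le64\tau,\qquad|c_\tau(x)-c_\tau(x')|\le200\tau t.\tag{8}$$

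**Percentiles control the scale.** Let $\omega>W_{\epsilon+3\sigma}(x)$ and $|x'-x|\le\epsilon$. We claim that $d_\tau(x')\le0.1$ for $\tau\ge57\omega$.

By (1), $\langle u,f(x'+G)\rangle$ lies outside the percentile interval for radius $\epsilon+3\sigma$ with probability at most $2\Phi(-3)<0.0027$. So the difference $D$ of two independent copies of $f(x'+G)$ satisfies
$$\mathbb P[|\langle u,D\rangle|>\omega|u|]\le0.0054\qquad\text{for every }u.$$

Choose an event $E=\{|D|\le K\}$ of probability at least $0.999$. Put $D_0=D\mathbf 1_E$ and $\kappa=40\omega$. Let $\Gamma$ maximize $\mathbb E\log(\kappa^2+D_0^\top\Gamma D_0)$ over $\Gamma\succeq0$ of trace one. Differentiating toward $uu^\top$, for unit $u$, gives
$$\mathbb E\frac{\langle u,D_0\rangle^2}{\kappa^2+D_0^\top\Gamma D_0}\le1.$$
The event $A=E\cap\{D^\top\Gamma D\le\kappa^2\}$ therefore satisfies $\mathbb E[\mathbf 1_A\langle u,D\rangle^2]\le2\kappa^2\le\tau^2$. Thus $\mathbf 1_A\Psi_{x'}\in\mathcal C_\tau$.

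Let $\xi\sim N(0,\Gamma)$ be independent of $D$. For fixed $D$ with $D^\top\Gamma D>\kappa^2$, we have $\mathbb P[|\xi|>4]\le\frac1{16}$ and $\mathbb P[|\langle\xi,D\rangle|\le4\omega]\le0.08$. So $|\langle\xi,D\rangle|>\omega|\xi|$ with probability at least $0.85$. By Fubini's theorem,
$$d_\tau(x')^2\le\mathbb P[A^c]\le0.001+0.0054/0.85<0.01,$$
which proves the claim.

**Combining the scales.** Let $\chi$ equal $1$ on $[0,0.1]$, equal $0$ on $[0.15,\infty)$, and be linear in between. Put $\chi_j(x)=\chi(d_{2^j}(x))$ for $j\in\mathbb Z$. This is nondecreasing in $j$, and by the claim it equals $1$ for large $j$. For any $J$ with $\chi_J(x)=1$, define
$$\tilde h(x)=c_{2^J}(x)+\sum_{j<J}\chi_j(x)\big(c_{2^j}(x)-c_{2^{j+1}}(x)\big),\tag{9}$$
omitting terms with $\chi_j(x)=0$. The series converges by (8), and its value does not depend on $J$.

On the whole ball $|x'-x|\le\epsilon$ we may use one $J$ with $57\omega\le2^J<114\omega$. Consider two points of this ball at distance $t\sigma$, with $t\le0.05$. Each $d_\tau$ differs between them by at most $t$, so each $\chi_j$ differs by at most $20t$. If $\chi_j\ne0$ at either point, then $c_{2^j}$ and $c_{2^{j+1}}$ are defined at both.

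By (8), the $j$-th term of (9) changes by at most $C2^jt$, and the leading term by at most $C2^Jt$. Hence $\tilde h$ changes by at most $C\omega t$. Subdividing longer segments and letting $\omega\downarrow W_{\epsilon+3\sigma}(x)$ proves the first bound.

For the second bound, fix $x'$ in the ball and a unit vector $u$. At scale $2^J$ we have $\|\rho-\psi_{x'}\|\le0.41$. So, under $\rho^2$, the event $\langle u,f\rangle>b(u)$ has probability at most $(\sqrt{0.0027}+0.41)^2<\frac12$. Chebyshev's inequality gives $\langle u,c_{2^J}(x')\rangle\le b(u)+C\omega$. By (8), $|\tilde h(x')-c_{2^J}(x')|\le C\omega$. Taking the supremum over $u$, we obtain
$$|\tilde h(x')-c|\le R_{\epsilon+3\sigma}(x,c)+C\omega.$$
Letting $\omega\downarrow W_{\epsilon+3\sigma}(x)\le2R_{\epsilon+3\sigma}(x,c)$ completes the proof. ∎
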